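# HOW FAR WARM STARTS CAN CLIMB: SHARP GROWTH THRESHOLDS FOR RETROSPECTIVE LOCAL SEARCH WITH FRESH SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective methods such as R-SPLINE solve a sequence of sample-path problems, starting each from the previous solution. Every iteration descends, yet the true objective can rise. We determine by how much, when iteration $k$ draws a fresh sample of size $m_k$ with uniformly sub-Gaussian errors, and a warm start that looks infeasible is replaced by the feasible initial point. If $m_k/k$ is nondecreasing, the worst-case expected rise on $n$ points has order $\sum_{k\le n}\sqrt{\log(en/k)/m_k}$. On $\mathbb Z^d$ with $m_k=\lceil k^p\rceil$, the objective growth needed to guarantee bounded iterates has order $\|x\|^{d(1-p/2)}$ for $1\le p<2$, $(\log\|x\|)^{3/2}$ for $p=2$, and $(\log\|x\|)^{1/2}$ for $p>2$. No choice of sample sizes lowers the last threshold. The upper bounds cover all descent solvers and allow stochastic constraints. The lower bounds use Gaussian common random numbers in dimensions $d\ge2$, and cover all bounded-step descent solvers run to local optimality. In particular, finite level sets do not guarantee convergence of this framework.

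## 1 INTRODUCTION

Our subject is the search for a local minimizer on an integer lattice when the objective and constraints must be estimated by simulation. R-SPLINE (Wang, Pasupathy, and Schmeiser 2013) applies a local solver to sample-path problems of increasing accuracy, and passes each solution on as a warm start. Nagaraj and Pasupathy (2013), henceforth NP, extend the method to stochastic constraints. Their Theorem 2 asserts convergence with probability one (wp1) on unbounded regions if $m_k/k\to\infty$, the errors satisfy uniform large-deviation bounds, and the objective has finite level sets. Their Remark 1 extends this assertion to every locally convergent solver.

Two steps in that argument need more than these hypotheses. The proof of Theorem 2 places each iterate in the sample level set of the *initial point*, although the solver only improves on the *previous iterate*. Small errors can therefore accumulate. Also, their Lemma 2 passes from a statement about each point to one about infinitely many points at once. We show that both difficulties lead to counterexamples, and we determine the growth of the objective that excludes them.

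For fresh samples, sub-Gaussian errors and the safeguarded recursion of Section 2, the answer for $d\ge2$ is as follows.

| Sample sizes | Critical growth | Iterates stay bounded for | A bounded-step solver can escape for |
|---|---|---|---|
| $\lceil k^p\rceil$, $1\le p<2$ | $\lVert x\rVert^{d(1-p/2)}$ | a large multiple | a small multiple |
| $k^2$ | $(\log\lVert x\rVert)^{3/2}$ | a large multiple | a small multiple |
| at least $k^p$, $p>2$ | $(\log\lVert x\rVert)^{1/2}$ | any positive multiple | any smaller order |

Under NP's condition $m_k/k\to\infty$, the critical exponent is $d/2$. Thus quadratic growth suffices in dimensions up to four, but not in dimension five. On finite regions we obtain matching bounds on how much worse than the initial point the limit can be.

The closest later work is cgR-SPLINE (Nagaraj and Pasupathy 2015). It shows that binding constraints make naive sample-average approximation inconsistent, and restores consistency by gradual relaxation. Our condition on the tolerances follows that idea. Gutjahr and Pflug (1996) and Homem-de-Mello (2003) give sufficient sampling conditions for noisy search on finite sets. Andradóttir (2006) and Hong and Nelson (2007) treat infinite sets with methods that retain past observations. Zhou and Spall (2026) use acceptance thresholds to stop uphill moves eventually. We know of no earlier matching bounds for the accumulated rise, or for the growth needed to contain it.

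Our examples borrow two ideas. Rectifying centered noise by an asymmetric landscape is the principle of the Brownian ratchet (Reimann 2002). Learning the signs of many errors and then aligning with all of them is familiar from adaptive data analysis, as in the boosting attack of Blum and Hardt (2015).

Section 2 specifies the recursion. Section 3 proves the upper bounds and then the lower bounds. Section 4 gives a simple remedy and the limits of the results.

## 2 PROBLEM STATEMENT AND SOLUTION METHOD

Let $\mathbb X\subseteq\mathbb Z^d$, and let $\|\cdot\|$ be the maximum norm. The objective is $g:\mathbb X\to\mathbb R$. Finitely many functions $h_i$ define the feasible region $\mathcal F=\{x\in\mathbb X:h_i(x)\le0\text{ for all }i\}$. For a neighborhood structure $N$, the local minimizers form the set

$$M^*=\{x\in\mathcal F: g(x)\le g(y)\text{ for all }y\in N(x)\cap\mathcal F\}.$$

A point $x_0\in\mathcal F$ is given. Iteration $k$ uses estimators $\hat g_k$ and $\hat h_{i,k}$ based on $m_k$ replications, and a tolerance $\epsilon_k\in(0,1]$. Its sample-path problem is

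$$P_k:\quad\text{find }x\in\mathcal F_k\text{ with }\hat g_k(x)\le\hat g_k(y)\text{ for all }y\in N(x)\cap\mathcal F_k,$$

where $\mathcal F_k=\{x_0\}\cup\{x\in\mathbb X:\hat h_{i,k}(x)<\epsilon_k\text{ for all }i\}$.

**Algorithm 1** Set $X_0=x_0$. For $k=1,2,\ldots$:

1. Set $Y_k=X_{k-1}$ if $X_{k-1}\in\mathcal F_k$, and $Y_k=x_0$ otherwise.
2. Run a solver from $Y_k$ to obtain $X_k\in\mathcal F_k$ with
$$\hat g_k(X_k)\le\hat g_k(Y_k).\tag{1}$$

A *descent solver* is any rule for Step 2. It may be randomized and may use all past and current data. It has *reach* $\rho$, a positive integer, if it proceeds by moves of length at most $\rho$ within $\mathcal F_k$, each strictly decreasing $\hat g_k$, and stops at a solution of $P_k$. Statements about reach use the $2d$ nearest neighbors as $N$. Best-improvement and first-improvement neighborhood search both have reach one.

**Remark 1** Admitting $x_0$ to $\mathcal F_k$ and returning to it in Step 1 are additions to NP's recursion. Some safeguard is needed even without noise. Let $\epsilon_k$ decrease strictly to zero, and take $\mathbb X=\{0,1,\ldots\}$, $x_0=0$ and $g(x)=(x-2)^2$. Put $h(0)=-1$ and $h(x)=\epsilon_{\max(x,2)}$ for $x\ge1$. Then $\mathcal F_1=\mathbb X$, and $\mathcal F_k=\{0\}\cup\{x\ge k+1\}$ for $k\ge2$. Neighborhood descent that merely assigns the value $\infty$ outside $\mathcal F_k$ returns the infeasible point $X_k=k+1$ for every $k\ge1$. The safeguards never act in the lower-bound examples below.

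## 3 MAIN RESULTS

Let $\mathcal G_k$ be the history through iteration $k$. Write $\mu_k=m_k^{-1/2}$ and $\eta_k=\hat g_k-g$.

**Assumption 1** For all $k$, $x\in\mathbb X$, $s\ge0$, and either sign,
$$\Pr\{\pm\eta_k(x)\ge s\mid\mathcal G_{k-1}\}\le e^{-m_ks^2/2}.$$
The same bound holds for each $\hat h_{i,k}(x)-h_i(x)$.

**Assumption 2** The sequence $m_k/k$ is nondecreasing.

After a choice of units, Assumption 1 holds for fresh sample means of uniformly sub-Gaussian observations. It allows arbitrary dependence between points. It also remains true when each $m_k$ is replaced by a smaller positive real number, and the upper bounds do not require integer $m_k$.

The quantity that governs the rise is
$$\Phi(n)=\sum_{k=1}^n\mu_k\sqrt{\log(en/k)}.$$
To obtain it, we measure the set of objective levels that are ever crossed upward. Put $T_k=\max\{g(X_k),g(x_0)\}$. A level $u\in\mathbb R$ is *crossed in $D\subseteq\mathbb X$ at iteration $k$* if $X_{k-1},X_k\in D$ and $T_{k-1}<u<g(X_k)$.

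**Lemma 1** Let Assumptions 1 and 2 hold, and let $D$ consist of $n$ points, including $x_0$. For any descent solver and any $k_0\ge0$, the set of levels crossed in $D$ after iteration $k_0$ has expected Lebesgue measure at most $117\Phi(n)$, conditionally on $\mathcal G_{k_0}$.

*Proof.* Put $w=\Phi(n)/n$, and let $\nu$ place unit mass at $g(y)$ for each $y\in D$. Call $u$ *sparse* if $\nu([u-r,u+r])\le r/w$ for every $r>0$. The Hardy–Littlewood inequality (Rudin 1987, Theorem 7.4) states that
$$\Big|\Big\{u:\sup_{r>0}\frac{\nu([u-r,u+r])}{2r}>\lambda\Big\}\Big|\le\frac{3\nu(\mathbb R)}{\lambda}.$$
So the levels that are not sparse have measure at most $6nw=6\Phi(n)$. If $u$ is sparse, the $j$th nearest value $g(y)$, $y\in D$, is at distance at least $jw$ from $u$.

Condition on $\mathcal G_{k-1}$, suppose $X_{k-1}\in D$, and take a sparse level $u=T_{k-1}+s$ with $s>0$. Since $T_{k-1}$ is a value of $g$ on $D$, we have $s\ge w$. If $X_k=y$ and $g(y)>u$, then (1) gives $\eta_k(Y_k)-\eta_k(y)\ge g(y)-T_{k-1}$. Hence
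$$\max\{\eta_k(X_{k-1}),\eta_k(x_0)\}\ge \frac s2\quad\text{or}\quad-\eta_k(y)\ge\frac{g(y)-T_{k-1}}2.\tag{2}$$
The conditional probability that $u$ is crossed in $D$ at iteration $k$ is therefore at most
$$2e^{-s^2/(8\mu_k^2)}+\sum_{j\ge1}e^{-(s+jw)^2/(8\mu_k^2)}\le\Big(2+\sqrt{2\pi}\,\frac{\mu_k}{w}\Big)e^{-s^2/(8\mu_k^2)}.\tag{3}$$
We integrate the smaller of (3) and one over $s\ge w$.

For $k\le n$, we have $k\mu_k\le\Phi(n)=nw$, so the prefactor in (3) is at most $5n/k$. The integral is at most
$$\mu_k\sqrt{8\log(5n/k)}+\sqrt{2\pi}\,\mu_k\le7\mu_k\sqrt{\log(en/k)}.$$
These terms sum to at most $7\Phi(n)$.

For $k>n$, Assumption 2 gives $\mu_k^2\le\mu_n^2n/k\le w^2n/k$. The prefactor is then at most $5$, and the integral is at most
$$5\sqrt{2\pi}\,\mu_ke^{-w^2/(8\mu_k^2)}\le13we^{-k/(8n)}.$$
These terms sum to at most $104nw=104\Phi(n)$. Adding the three contributions and applying Tonelli's theorem proves the lemma. □

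The bound for finite regions follows at once.

**Theorem 1** Let Assumptions 1 and 2 hold and let $|\mathbb X|\le n$. Every descent solver satisfies
$$\mathbb E\Big[\max_{k\ge0} g(X_k)\Big]-g(x_0)\le117\,\Phi(n).$$

*Proof.* All but finitely many levels between $g(x_0)$ and $\max_kg(X_k)$ are crossed in $\mathbb X$. Apply Lemma 1 and the monotonicity of $\Phi$. □

On an infinite region, the objective values must outgrow $\Phi$. One further assumption turns boundedness into convergence. It permits binding constraints.

**Assumption 3** We have $\epsilon_k\to0$ and $\sum_ke^{-m_k\epsilon_k^2/2}<\infty$. Also, wp1, $X_k$ solves $P_k$ for all large $k$.

**Theorem 2** Let Assumptions 1 and 2 hold. Let $\mathbb X$ be infinite, let $g$ have finite level sets, and list its values with multiplicity as $v_1\le v_2\le\cdots$. Suppose $v_n\ge1000\,\Phi(n)$ for all large $n$. Then the iterates of every descent solver are bounded wp1. If Assumption 3 also holds, then wp1 $X_k\in M^*$ for all large $k$.

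*Proof.* Let $E=\{\sup_kg(X_k)=\infty\}$. Fix $k_0$ and a large $H$, and condition on $\mathcal G_{k_0}$ on the event $T_{k_0}<H$. Put $D=\{x:g(x)\le3H\}$ and $n=|D|$, so that $\Phi(n)\le3H/1000$. On $E$, consider the first $k>k_0$ with $g(X_k)>2H$.

If $X_k\in D$, all but finitely many levels in $(H,2H)$ have been crossed in $D$ after iteration $k_0$. By Lemma 1 and Markov's inequality, this has probability at most $117\Phi(n)/H\le0.351$.

Otherwise $g(X_k)=v_i$ for some $i>n$, and $v_i-T_{k-1}\ge v_i/3\ge H$. As in (2), this has probability at most
$$\sum_{k\ge1}\Big(2e^{-m_kH^2/8}+\sum_{i>n}e^{-m_kv_i^2/72}\Big).$$
Here $m_k\ge km_1$ and $m_1v_i^2\ge10^6\log(ei)$. The inner terms are thus at most $(ei)^{-2k}$, and the whole expression vanishes as $H\to\infty$.

It follows that $\Pr\{E\mid\mathcal G_{k_0}\}\le0.351$ for every $k_0$. By Lévy's zero-one law these probabilities converge to the indicator of $E$. Hence $\Pr\{E\}=0$, and the iterates visit finitely many points wp1.

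Now add Assumption 3. Since $m_k$ grows at least linearly, the Borel–Cantelli lemma gives $\hat g_k(x)\to g(x)$, and excludes each infeasible $x$ from $\mathcal F_k$ eventually. The summability condition puts each feasible $x$ in $\mathcal F_k$ eventually. Wp1, these statements hold for every $x$. If $x$ is visited infinitely often, it is therefore feasible, and $\hat g_k(x)\le\hat g_k(y)$ infinitely often for each $y\in N(x)\cap\mathcal F$. Thus $x\in M^*$. □

To express this in terms of distance, define
$$\varphi_p(r)=\begin{cases}r^{d(1-p/2)},&1\le p<2,\\ (\log(2+r))^{3/2},&p=2,\\ (\log(2+r))^{1/2},&p>2.\end{cases}$$

**Corollary 1** Let $\mathbb X$ be infinite, let Assumption 1 hold, and let $m_k\ge k^p$ with $p\ge1$. Put $A=\liminf_{\|x\|\to\infty}g(x)/\varphi_p(\|x\|)$. The conclusions of Theorem 2 hold if $A$ exceeds a constant depending only on $p$ and $d$. If $m_k/k^p\to\infty$, or if $p>2$, they hold whenever $A>0$.

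*Proof.* To prove boundedness, lower $m_k$ to $k^p$. Comparison with integrals shows that $\Phi(n)$ is $O(n^{1-p/2})$, $O((\log n)^{3/2})$ and $O((\log n)^{1/2})$ in the three cases. Any $n$ lattice points include one of norm at least $(n^{1/d}-1)/2$. So $v_n\ge1000\Phi(n)$ eventually if $A$ is large enough.

Suppose $m_k/k^p\to\infty$. For any $\Lambda$, there is $k_0$ with $m_{k_0+k}\ge\Lambda k^p$ for all $k$. The boundedness proof did not use $X_0=x_0$, so it applies to the shifted sequence, with $\Phi$ divided by $\sqrt\Lambda$. For $p>2$, use this argument with an exponent in $(2,p)$. The last paragraph of the proof of Theorem 2 is unchanged. □

We turn to the lower bounds. Each example starts from a locally finite graph whose vertices carry a mean $g$ and a noise $Z$. The noises are jointly Gaussian and centered, with variances at most one.

Draw the graph in $\mathbb Z^d$, with edges as self-avoiding lattice paths that meet only at common endpoints. Dilate the drawing by $L=2\rho+2$, and let $\mathcal F$ be the set of lattice points on the dilated paths. Interpolate $g$ and $Z$ linearly along each edge. A replication returns $g(x)+Z(x)$, with the same random numbers at all points. Fresh sample means then have the form
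$$\hat g_k=g+\mu_kZ_k,$$
where the $Z_k$ are independent copies of $Z$.

We take either $\mathbb X=\mathcal F$ or $\mathbb X=\mathbb Z^d$. In the latter case, set $Z=0$ off $\mathcal F$, and use one constraint equal to $-1$ on $\mathcal F$ and $2$ elsewhere. Its replications may have any centered error in $[-\frac12,\frac12]$. In both cases $\mathcal F_k=\mathcal F$, and Assumption 1 holds. We call the result a *Gaussian problem*. The next lemma lets us work on the graph.

**Lemma 2** Suppose that $\hat g_k$ differs at the two ends of every edge, and that finitely many vertices are reachable from the vertex $v$ by strictly descending graph paths. A solver of reach $\rho$ started at $v$ stops at the end of a maximal such path.

*Proof.* Disjoint unit segments are at distance at least $L$ after dilation. So a move either stays on one edge, or switches edges at a common vertex with both points within path distance $\rho$ of that vertex.

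Let $\mathcal R$ be the set of reachable vertices. We claim that the current point always lies on an edge with both ends in $\mathcal R$, or within path distance $\rho$ of a vertex of $\mathcal R$. A move from an edge of the first kind preserves the claim. Otherwise the point is near $w\in\mathcal R$, on an edge whose other end is not in $\mathcal R$. Then $\hat g_k$ increases along that edge away from $w$. A move along it approaches $w$, and a switch of edges can occur only at $w$, since $L>2\rho$. This proves the claim.

Only finitely many points are available, so the solver stops. Each interior point of an edge has a lower nearest neighbor. The final point is therefore a vertex of $\mathcal R$ with no lower adjacent vertex. □

Our graphs are chains of *stages*. A stage of depth $\ell\ge1$ has two complete binary trees, indexed by the words $s$ over $\{-1,1\}$ of length $|s|\le\ell$. The *entry tree* has vertices $a(s)$, and the *exit tree* has vertices $z(s)$. For each word of length $\ell$, a path $a(s),b(s),c(s),z(s)$ joins the corresponding leaves. We call $a(\emptyset)$ the *root* and the vertices $c(s)$ the *pockets*. One more edge joins $z(\emptyset)$ to the next root. A finite chain ends in a root with no further edges.

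A stage can be drawn in the plane as follows. Number the words of length $i$ lexicographically by $v=0,\ldots,2^i-1$, and place the entry vertex $(i,v)$ at $(2^{i+1}-v,\,2v)$. The edge to its child $w\in\{2v,2v+1\}$ runs vertically to row $w$, horizontally to column $2^{i+2}-w$, and vertically to row $2w$. The vertical pieces in the column of $(i,v)$ use only rows $v$ to $2v+1$. The horizontal piece passes the columns of $(i,v')$ with $v'<v$, and those of $(i+1,w')$ with $w'>w$. It therefore crosses no other edge.

Extend the leaves horizontally to vertices $b(s)$ in column $2^{\ell+1}+1$. Reflection in the vertical line at $2^{\ell+1}+\frac32$ gives the pockets and the exit tree. To place stages *in a row*, translate the next stage by $2^{\ell+2}$. Before dilation, a stage uses at most $8\cdot4^\ell$ points, and the first $i$ levels of its entry tree lie within distance $2^{i+1}$ of its root.

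Each stage has its own independent standard normal variables $\xi_1,\ldots,\xi_\ell$. Put $W(s)=\ell^{-1/2}\sum_{r\le|s|}s_r\xi_r$. For a height $H$ and a lift $\Delta>0$, assign these labels.

| Vertex | Mean $g$ | Noise $Z$ |
|---|---|---|
| $a(s)$ | $H$ | $W(s)/2$ |
| $b(s)$ | $H+4\Delta$ | $W(s)$ |
| $c(s)$ | $H+3\Delta$ | $W(s)$ |
| $z(s)$ | $H+\Delta+\Delta(\lvert s\rvert+1)/(\ell+1)$ | $0$ |
| next root | $H+\Delta$ | $0$ |

Wp1, no edge has equal sample values at its ends. Roots are noiseless and have increasing means, and the edge leading backward from a root always ascends. Hence no descending path contains two roots, and Lemma 2 applies.

Fix an iteration $k$, and let $s^*_r=-\operatorname{sign}\xi_r$ for its variables. The table gives three facts.

- **(a)** A maximal descending path from the entry tree ends in that tree or at a pocket of the same stage. Indeed, the step from $a(s)$ to $b(s)$ descends exactly when $\mu_kW(s)<-8\Delta$. The path then moves to $c(s)$ and cannot continue.
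- **(b)** If $s$ is a prefix of $s^*$ and $\mu_kW(s^*)<-8\Delta$, the only maximal descending path from $a(s)$ ends at $c(s^*)$.
- **(c)** From $c(s)$, the step to $b(s)$ always ascends. If $\mu_kW(s)>-\Delta$, which has probability at least $\frac12$, the path runs through the exit tree to the next root and continues from there. Otherwise it stays at $c(s)$.

So the iterates never return to an earlier stage. No pocket belongs to $M^*$, because $g$ decreases from $c(s)$ toward $z(s)$.

**Lemma 3** For each $\delta\in(0,1)$ there are $\gamma>0$ and a positive integer $K$ with the following property. Let $m_k$ be nondecreasing and put $k_j=K(j-1)+1$. Form a finite or infinite chain, starting at $x_0$, with arbitrary depths $\ell_j\ge1$ and
$$\Delta_j=\gamma\sqrt{\ell_j}\,\mu_{k_j},\qquad H_1=1,\qquad H_{j+1}=H_j+\Delta_j.$$
For every solver of reach $\rho$, with probability at least $1-\delta$, the iterates pass through every stage and visit a pocket of each.

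*Proof.* Set $\gamma=\delta/(64e)$. Call the variables of a stage of depth $\ell$ *good* if $\sum_r|\xi_r|>8\gamma\ell$. The density of $|\xi_r|$ is at most one, so the probability of not being good is at most
$$(8\gamma\ell)^\ell/\ell!\le(8e\gamma)^\ell\le\tfrac\delta2\,4^{-\ell}.\tag{4}$$
In stage $j$ and at an iteration $k\le k_j$, good variables imply $\mu_kW(s^*)<-8\Delta_j$.

Let $\sigma_j$ be the first iteration ending at a pocket of stage $j$, and regard $k_j$ as its deadline. Define stopping times by $S_0=0$ and $S_j=\min(\sigma_j,k_j+1)$ if all earlier deadlines were met, and by $S_j=S_{j-1}$ otherwise. Condition on $\mathcal G_{S_{j-1}}$, with the earlier deadlines met. Then
$$S_j-S_{j-1}\le U+IV,$$
where the three variables are as follows.

The variable $U$ is the wait until the iteration that releases the solver from the previous pocket, with $U=1$ for $j=1$. By (c), $\Pr\{U>t\}\le2^{-t}$ for integers $t\ge0$, so $\mathbb EU^2\le6$.

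The variable $I$ indicates that the variables of stage $j$ are not good in that iteration. They are independent of the release, so (4) bounds $\Pr\{I=1\}$. If $I=0$ and the deadline has not passed, (b) takes the solver to a new pocket in the same iteration.

The variable $V$ counts any further iterations up to $S_j$. Gaussian signs are independent of absolute values. So in each such iteration up to the deadline, the current word is a prefix of $s^*$ and the variables are good with conditional probability at least $2^{-\ell_j-1}$. By (a) and (b), $V$ is dominated by a geometric variable with this success probability. Hence $\mathbb E[V^2\mid I=1]\le8\cdot4^{\ell_j}$.

These bounds give $\mathbb E[(S_j-S_{j-1})^2\mid\mathcal G_{S_{j-1}}]\le12+8\delta\le20$. Consequently $S_j\le5j+B_j$, where $B_j$ is a centered martingale with $\mathbb EB_j^2\le20j$.

The first deadline is missed with probability at most $\delta/2$. If the first missed deadline has index $j\ge2$, then $S_j>Kj/2$. Kolmogorov's maximal inequality on the ranges $2^t\le j<2^{t+1}$ bounds the probability of this by
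$$\sum_{t\ge1}\frac{20\cdot2^{t+1}}{(K/2-5)^24^t}=\frac{40}{(K/2-5)^2},$$
which is at most $\delta/2$ for large $K$. Finally, by (c), every pocket that is reached is left wp1. □

Choosing the depths well shows that Theorem 1 has the right order.

**Theorem 3** Let $d\ge2$, $\rho\ge1$ and $\delta\in(0,1)$. There are $\kappa>0$ and $n_0$, depending only on $\rho$ and $\delta$, such that the following holds. For every nondecreasing $\{m_k\}$ and every $n\ge n_0$, there is a Gaussian problem with $|\mathbb X|\le n$ on which every solver of reach $\rho$ satisfies
$$\Pr\{g(X_k)\ge g(x_0)+\kappa\Phi(n)\text{ for all large }k\}\ge1-\delta.$$

*Proof.* Use Lemma 3 with $\mathbb X=\mathcal F$ and $J$ stages in a row, of depths $\ell_j=\lceil\frac14\log_2(eJ/j)\rceil$. We have
$$\sum_{j\le J}4^{\ell_j}\le4\sum_{j\le J}\sqrt{eJ/j}\le14J.$$
So $|\mathbb X|\le MJ$ for an integer $M$ depending only on $\rho$. Take $n_0=M$ and $J=\lfloor n/M\rfloor$. With probability at least $1-\delta$, the iterates reach the last root and stay there. The rise is then $\sum_j\Delta_j$.

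Put $Q=\max(K,2M)$, so that $n\le QJ$. If $k\le n$ and $Q(j-1)<k\le Qj$, then $\mu_k\le\mu_{k_j}$ and
$$\log(en/k)\le\log(eQJ/j)\le4(1+\log Q)\ell_j.$$
Summing gives $\Phi(n)\le2Q\sqrt{1+\log Q}\,\gamma^{-1}\sum_j\Delta_j$. □

We say that the iterates *escape* if $g(X_k)\to\infty$ and $X_k\notin M^*$ infinitely often. Escape implies $\|X_k\|\to\infty$. The next result matches the first two cases of Corollary 1.

**Theorem 4** Let $d\ge2$, $\rho\ge1$, $\delta\in(0,1)$ and $m_k=\lceil k^p\rceil$ with $1\le p\le2$. There are $\kappa>0$ and a Gaussian problem on $\mathbb Z^d$, with $g(x)\ge\kappa\varphi_p(\|x\|)$ for all $x$, on which the iterates of every solver of reach $\rho$ escape with probability at least $1-\delta$.

*Proof.* Use Lemma 3 with infinitely many stages. Note that $g\ge H_j$ throughout stage $j$, and that $\mu_{k_j}\ge(2K^pj^p)^{-1/2}$.

For $p<2$, take $\ell_j=1$, so that $H_j=\Omega(j^{1-p/2})$. We pack the stages along the Peano ordering $q_1,q_2,\ldots$ of the nonnegative orthant. This is a self-avoiding nearest-neighbor path whose first $3^{dt}$ points fill $\{0,\ldots,3^t-1\}^d$ for each $t$. In particular, $\|q_j\|\le3j^{1/d}$.

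A stage of depth one has length $7$ and width $2$, with $a(\emptyset)$ and $z(\emptyset)$ at the ends of its base. Draw stage $j$ over positions $3$ to $10$ of the segment from $13q_j$ to $13q_{j+1}$, with its width in any other positive coordinate direction. Join consecutive stages along the path. Reduction of coordinates modulo $13$ shows that these pieces do not overlap. Every point of stage $j$ then has norm $O(j^{1/d})$, and so $\varphi_p(\|x\|)=O(j^{1-p/2})$ there.

For $p=2$, take $\ell_j=\lceil\log_2(j+1)\rceil$ and place the stages in a row. Points of stage $j$ have norm $O(j^2)$, whereas
$$H_j=1+\Omega\Big(\sum_{i<j}\frac{\sqrt{\log(i+1)}}{i}\Big)=\Omega\big((\log(j+1))^{3/2}\big).$$

In both cases $g(x)\ge\kappa\varphi_p(\|x\|)$ on $\mathcal F$ for some $\kappa>0$. Define $g$ by equality off $\mathcal F$. Since $H_j\to\infty$ and pockets lie outside $M^*$, the event in Lemma 3 implies escape. □

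With faster sampling, the solver must gain much more height within one iteration. A relabeling of the entry tree allows this, and matches the last case of Corollary 1.

**Theorem 5** Let $d\ge2$, $\rho\ge1$ and $\delta\in(0,1)$, and let $\{m_k\}$ be any deterministic sequence of sample sizes. Let $\varphi\ge0$ be nondecreasing and unbounded, with $\varphi(r)=o(\sqrt{\log r})$. There is a Gaussian problem on $\mathbb Z^d$, with $g(x)\ge\varphi(\|x\|)$ for all $x$, on which the iterates of every solver of reach $\rho$ escape with probability at least $1-\delta$.

*Proof.* Put $R_t=6L\cdot4^{100^t}$ and $H_t=\varphi(R_t)+t$. Then $H_t$ increases to infinity and $H_t=o(10^t)$. Choose positive integers $u_j$ with $\sum_j2^{-u_j}\le\delta/2$, and put $k_j=1+\sum_{i<j}u_i$. Next choose positive integers $t_1<t_2<\cdots$ so that $\sum_{t\ge t_1}40\cdot100^{-t}\le\delta/2$ and
$$H_{t+1}+6\le10^{t-1}\min_{k\le k_j}\mu_k\qquad\text{for all }t\ge t_j.\tag{5}$$

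The levels of the entry tree of stage $j$ form blocks $t=t_j,\ldots,t_{j+1}-1$. Block $t$ has $100^t$ ordinary levels, each with its own standard normal variable $\xi_r$, followed by one lifting level. Let $W_t(s)=10^{-t}\sum s_r\xi_r$, summed over the ordinary levels $r\le|s|$ of block $t$. In the first block of a stage, read $W_{t-1}$ as zero. The pairs $(g,Z)$ are:

- $(H_{t_j},0)$ at the root;
- $(H_t,\ W_{t-1}/2+W_t/4)$ at the ordinary levels of block $t$;
- $(H_{t+1},\ W_t/2)$ at its lifting level.

If $t$ is the last block and $\ell$ is the total depth, give $b(s)$, $c(s)$ and $z(s)$ the respective labels
$$(H_{t+1}+3,\ W_t),\qquad(H_{t+1}+2,\ W_t),\qquad\Big(H_{t+1}+\frac{|s|+1}{\ell+1},\ 0\Big).$$
All variances are at most one. Lemma 2 applies as before, and (c) holds with $\Delta=1$ and $W=W_t$.

Place the stages in a row. The blocks up to $t$ have at most $2\cdot100^t$ levels in total. So the part of the drawing belonging to block $t$ has norm at most $R_t$, including the rest of the stage if $t$ is its last block. On that part, $g\ge H_t\ge\varphi(R_t)$. Setting $g(x)=\varphi(\|x\|)$ off $\mathcal F$ gives the required growth.

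Call block $t$ *typical* if the average of its $|\xi_r|$ lies in $[0.7,0.9]$. Since $|\xi_r|$ has mean $\sqrt{2/\pi}$ and variance $1-2/\pi$, Chebyshev's inequality bounds the probability of failure by $40\cdot100^{-t}$.

Suppose the root of stage $j$ is reached in an iteration $k\le k_j$ in which all blocks of that stage are typical. At each ordinary level, descent forces $s_r=-\operatorname{sign}\xi_r$. A completed block thus has $W_t\in[-0.9\cdot10^t,-0.7\cdot10^t]$. By (5), either step into its lifting level changes the sample objective by
$$H_{t+1}-H_t+\mu_k(W_t/4-W_{t-1}/2)\le H_{t+1}-0.13\cdot10^t\mu_k<0.$$
So the path reaches a leaf. There (5) gives $\mu_kW_t<-6$, and the path continues through $b(s)$ and stops at $c(s)$.

By (c), the solver reaches the next root within $u_j$ further iterations, except with probability at most $2^{-u_j}$. The variables of the next stage are independent of this release. Induction and a union bound show that, with probability at least $1-\delta$, a pocket of stage $j$ is visited by iteration $k_j$ for every $j$. The iterates never return to an earlier stage, so they escape. □

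**Remark 2** The examples in Theorems 4 and 5 have finite level sets, and their errors have large-deviation rate functions at least $s^2/2$ at every point. When $m_k/k\to\infty$, they satisfy Assumptions 1–4 of NP. They therefore refute NP's Theorem 2 in the generality claimed in NP's Remark 1. Under our assumptions and $m_k/k\to\infty$, Corollary 1 shows that growth $\|x\|^{d/2}$ suffices. Theorem 4, with $p$ close to one, rules out every smaller exponent. For instance, $d=5$ and $m_k=\lceil k^{1.1}\rceil$ allow escape although $g(x)\ge\kappa\|x\|^{9/4}$.

**Remark 3** The segments meeting at any point of our drawings use at most two coordinate directions. So a unit cube contains at most three feasible points, and for $d\ge3$ no interpolation simplex is fully feasible. Consider a version of SPLINE that skips its line search when the simplex has an infeasible vertex, and that runs until $P_k$ is solved. On these examples it has bounded reach, so the lower bounds apply to it. We make no claim for versions that search along partial gradients.

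## 4 CONCLUDING REMARKS

With fresh samples, warm starts can turn vanishing errors into an unbounded rise of the objective. For the recursion studied here, $\Phi(n)$ gives the worst-case order of the rise on $n$ points. Corollary 1 and Theorems 4 and 5 give the order of growth that prevents escape.

The first two thresholds can be avoided with one extra estimate per iteration. Start the solver from whichever of $Y_k$ and $x_0$ has the smaller sample value. Then $\hat g_k(X_k)\le\hat g_k(x_0)$, and Assumption 1 gives
$$\Pr\{g(X_k)>g(x_0)+1\}\le e^{-m_k/8}+\sum_{y:\,g(y)>g(x_0)+1}e^{-m_k(g(y)-g(x_0))^2/8}.$$
If $\liminf_{\|x\|\to\infty} g(x)/\sqrt{\log\|x\|}>0$, the sum is finite at some fixed sample size, and is therefore $O(e^{-m_k/8})$ as $m_k\to\infty$. The iterates are then bounded wp1 as soon as $m_k/\log k\to\infty$.

Our lower bounds are worst-case constructions that use nonconvex feasible regions and common random numbers. They do not cover dimension one or samples reused across iterations. We have not matched the constants, and we do not claim that the condition of Theorem 2 is sharp for schedules other than those in the table of Section 1.
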